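\documentclass{article}
\usepackage{mathptmx}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,comma,round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CV}{\mathrm{CV}}

\begin{document}

\title{A Short Proof of the Variance Bounds for\\
Stochastic Enumeration with Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Enumeration estimates the total cost of a large tree by visiting a
few nodes on each level. In 2018, Jensen added importance sampling to the
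method. She proved that the estimate is unbiased and that its squared
coefficient of variation is at most $\Var(\alpha)$ and at most $\max\alpha-1$,
where $\alpha$ is a product comparing the importance function with the true
costs. We give a short proof of these results. On every run, the estimate
divided by the true cost is a weighted average of the partial products of
$\alpha$. One line of convexity then compares the estimate with $\alpha$ under
every convex function, and both unbiasedness and the variance bounds follow.
The proof allows any budget, any nonnegative costs, and general selection
probabilities, and it needs no formula for the variance.
\end{abstract}

\section{Introduction}

A counting problem can often be written as a sum of costs over a tree that is
too large to traverse. The algorithm of \citet{knuth} estimates such a sum from
one random path. Stochastic Enumeration (SE), due to \citet{rubin}, keeps
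several nodes on each level instead of one. \citet{vaisman} extended SE to
general costs and analyzed its variance.

\citet{jensen} introduced Stochastic Enumeration with Importance (SEI), in
which an importance function guides the selection. Her main result is that SEI
is unbiased and that its squared coefficient of variation is at most
$\Var(\alpha)$ and at most $\max\alpha-1$, where $\alpha$ measures the error of
the importance function along a run. These are her Theorems 4.1, 6.2 and 6.3,
in the numbering of the arXiv version. Her proof derives a recursion for the
variance, turns it into one for the coefficient of variation, and relaxes that
to a recursive inequality. It uses four inductions on the height: one for the
mean of the estimate, one for the mean of $\alpha$, and one for each bound. We
know of no other proof of the bounds in full generality.

Short arguments are known for parts of the result. \citet{beichl} compute the
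variance directly when a single path is used to count linear extensions, a case
in which only the last level has any cost. \citet{rote} treats random paths in
directed acyclic graphs, obtaining unbiasedness from linearity of expectation
and a variance recursion from the law of total variance.

In this paper, we replace the recursive analysis with one identity: the
normalized estimate is a weighted average of the partial products of $\alpha$.
Each partial product is in turn a conditional average of $\alpha$. Since each
weight depends only on the levels visited so far, these averages preserve the
mean and cannot increase the variance. The whole proof consists of
Lemmas~\ref{select}, \ref{mart} and~\ref{average} and
Theorems~\ref{convex} and~\ref{main}.

The ingredients have precedents. The selection rule of SEI is the scheme of
\citet{midzuno} from survey sampling. For Markov chains,
\citet[proof of Lemma 4]{meester} writes the error of an importance sampling
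estimate as a weighted sum of the errors of its partial likelihood ratios, and
bounds it by the largest of them. Our identity is of the same kind. It is also
a finite instance of the factorization of an optional measure into a local
martingale and an increasing process \citep{kardaras}, and our convexity step
is the standard argument for a martingale at a randomized stopping time. What
we add is the observation that these ideas yield Jensen's theorem at once, in a
stronger form. No result of the papers above is assumed.

\section{Definitions and Preliminaries}

Let $T$ be a finite rooted tree in which each node $u$ has a \emph{cost}
$c(u)\geq0$. Write $C(u)$ for the total cost of $u$ and all its descendants.
A \emph{hypernode} $\bx$ is a set of nodes on a common level, possibly empty,
and $S(\bx)$ is the set of all their children. Every function $f$ on nodes is
extended to hypernodes by $f(\bx)=\sum_{u\in\bx}f(u)$. Thus $C(\bx)$ is the
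cost of the forest $T_\bx$ rooted at $\bx$, written $\mathrm{Cost}(T_\bx)$ by
Jensen, and
\begin{equation}\label{split}
C(\bx)=c(\bx)+C(S(\bx)).
\end{equation}

Fix an integer \emph{budget} $B\geq1$. The set $H(\bx)$ of
\emph{hyperchildren} of $\bx$ consists of the subsets of $S(\bx)$ of size
$m=\min(B,|S(\bx)|)$. Each node of $S(\bx)$ lies in
\[N(\bx)=\binom{|S(\bx)|-1}{m-1}\]
of them. If $S(\bx)$ is empty, then $H(\bx)=\{\emptyset\}$ and we put
$N(\bx)=1$.

We will apply the following lemma both to the importance function and to $C$.

\begin{lemma}\label{select}
Let $f$ be a nonnegative function on nodes with $f(S(\bx))>0$. Pick
$u\in S(\bx)$ with probability $f(u)/f(S(\bx))$, and then pick uniformly one of
the hyperchildren of $\bx$ containing $u$. The result is $\bw\in H(\bx)$ with
probability
\[P_f(\bw\mid\bx)=\frac{f(\bw)}{N(\bx)f(S(\bx))}.\]
In particular, these numbers sum to 1.
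\end{lemma}
\begin{proof}
Each $u\in\bw$ contributes $f(u)/\big(N(\bx)f(S(\bx))\big)$ to the probability
of $\bw$.
\end{proof}

\section{Stochastic Enumeration as a Weighted Average}

For each hypernode $\bx$, let $P(\cdot\mid\bx)$ be a probability distribution
on $H(\bx)$. We require only that $P(\bw\mid\bx)>0$ whenever $\bw\in H(\bx)$
has $C(\bw)>0$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A forest $T_\bv$ of height $n$, a budget $B$, and probabilities $P$}
\Output{An estimate $Z$ of $C(\bv)$}
\BlankLine
\textbf{(Start):} Put $\bx_0=\bv$.\;
\textbf{(Descend):} For $k=1,\dots,n$, draw $\bx_k$ from
$P(\cdot\mid\bx_{k-1})$ and put
$\rho_k=1/\big(N(\bx_{k-1})P(\bx_k\mid\bx_{k-1})\big)$.\;
\textbf{(Sum):} Return $Z=\sum_{k=0}^n\rho_1\cdots\rho_k\,c(\bx_k)$.\;
\caption{Stochastic Enumeration with general selection probabilities}
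\end{algorithm}
\medskip

This is Algorithm 1 of \citet{jensen} with the sizes of the hypernodes
canceled. After $k$ steps her variable $D$ equals
$\rho_1\cdots\rho_k|\bx_k|/|\bv|$, so her output $|\bv|C_{\mathrm{SEP}}$ is
$Z$. When her algorithm stops early, the version above continues through empty
hypernodes, which add nothing.

SEI, her Algorithm 2, uses the rule of Lemma~\ref{select} with a positive
\emph{importance function} $r$. It is therefore the special case in which,
whenever there are children to choose from,
\[P=P_r\qquad\text{and}\qquad\rho_k=\frac{r(S(\bx_{k-1}))}{r(\bx_k)}.\]

Along a run, define
\[a_k=\frac{\rho_k\,C(\bx_k)}{C(S(\bx_{k-1}))}\quad(1\leq k\leq n),
\qquad p_k=\frac{c(\bx_k)}{C(\bx_k)}\quad(0\leq k\leq n).\]
If a denominator is zero, then so is the numerator, and we take the fraction to
be 1. Let
\[\alpha_0=1,\qquad\alpha_k=a_1\cdots a_k,\qquad\alpha=\alpha_n.\]
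For SEI, $\alpha$ is Jensen's $\alpha(\bx_0,\dots,\bx_n)$. Her formula is
undefined once no cost remains below the current hypernode, and our convention
ends the product there.

The first of our two averages expresses $\alpha_k$ in terms of $\alpha$.

\begin{lemma}\label{mart}
For $0\leq k\leq n$ we have $\E[\alpha\mid\bx_0,\dots,\bx_k]=\alpha_k$. In
particular, $\E[\alpha]=1$.
\end{lemma}
\begin{proof}
Fix $\bx_0,\dots,\bx_{j-1}$. If $C(S(\bx_{j-1}))=0$, then $a_j=1$. Otherwise
$a_j=P_C(\bx_j\mid\bx_{j-1})/P(\bx_j\mid\bx_{j-1})$, whose conditional mean is
$\sum_\bw P_C(\bw\mid\bx_{j-1})=1$ by Lemma~\ref{select}. Now average out
$a_n,\dots,a_{k+1}$ in that order.
\end{proof}

The second expresses $Z$ in terms of the $\alpha_k$.

\begin{lemma}\label{average}
The weights $\lambda_k=p_k\prod_{i<k}(1-p_i)$, for $0\leq k\leq n$, are
nonnegative and sum to 1. On every run,
\[Z=C(\bv)\sum_{k=0}^n\lambda_k\alpha_k.\]
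\end{lemma}
\begin{proof}
By \eqref{split} we have $0\leq p_k\leq1$, and $p_n=1$ because $S(\bx_n)$ is
empty. So the weights are nonnegative, and their sum telescopes to
$1-\prod_{i\leq n}(1-p_i)=1$. The definitions and \eqref{split} give
\[\rho_k\,C(\bx_k)=a_k\,C(S(\bx_{k-1}))=a_k(1-p_{k-1})\,C(\bx_{k-1}),\]
including when some of these costs are zero. Applying this $k$ times,
\[\rho_1\cdots\rho_k\,C(\bx_k)=C(\bv)\,\alpha_k\prod_{i<k}(1-p_i).\]
Multiply by $p_k$, use $p_kC(\bx_k)=c(\bx_k)$, and sum over $k$.
\end{proof}

A small example shows the identity at work.

\begin{example}
Let the root have children $b,d,e$, let $e$ have a single child $g$, and let
all five nodes have cost 1. Run SEI with $B=2$ and $r=1$, so that
$\rho_1=3/2$ and $\rho_2=1$. The three equally likely runs are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
\bx_1&\bx_2&(\alpha_0,\alpha_1,\alpha_2)&(\lambda_0,\lambda_1,\lambda_2)&Z/5\\
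\hline
\{b,d\}&\emptyset&(1,\frac34,\frac34)&(\frac15,\frac45,0)&\frac45\\
\{b,e\}\text{ or }\{d,e\}&\{g\}&(1,\frac98,\frac98)
&(\frac15,\frac8{15},\frac4{15})&\frac{11}{10}
\end{array}
\]
In each row $Z/5=\sum_k\lambda_k\alpha_k$. Both $Z/5$ and $\alpha$ have mean 1,
and their variances are $1/50$ and $1/32$, respectively.\qed
\end{example}

\section{Upper Bounds on the Variance}

If $C(\bv)=0$, then $Z=0$ is exact and the coefficient of variation is
undefined. In this section we therefore assume $C(\bv)>0$. We write
$\CV^2(Z)=\Var(Z)/\E[Z]^2$, and we take maxima over all runs of positive
probability. There are finitely many runs, so all expectations are finite sums.

The only outside fact we need is the classical inequality
$\varphi(\E[X])\leq\E[\varphi(X)]$ for convex $\varphi$, which we apply once to
each of our two averages.

\begin{theorem}\label{convex}
For every convex function $\varphi:\mathbb{R}\to\mathbb{R}$,
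\[\E\big[\varphi\big(Z/C(\bv)\big)\big]\leq\E[\varphi(\alpha)].\]
\end{theorem}
\begin{proof}
We have
\[\E\big[\varphi\big(Z/C(\bv)\big)\big]
\leq\sum_{k=0}^n\E[\lambda_k\varphi(\alpha_k)]
\leq\sum_{k=0}^n\E[\lambda_k\varphi(\alpha)]
=\E[\varphi(\alpha)].\]
The first and last steps use Lemma~\ref{average}. For the middle step,
condition the $k$th term on $\bx_0,\dots,\bx_k$. This fixes $\lambda_k\geq0$,
and Lemma~\ref{mart} gives
$\varphi(\alpha_k)\leq\E[\varphi(\alpha)\mid\bx_0,\dots,\bx_k]$.
\end{proof}

The main result now follows by choosing $\varphi$. It contains Theorems 3.1,
4.1, 6.2 and 6.3 of \citet{jensen}.

\begin{theorem}\label{main}
The estimate produced by Algorithm 1, and in particular by SEI, satisfies
\[\E[Z]=C(\bv)\qquad\text{and}\qquad
\CV^2(Z)\leq\Var(\alpha)\leq\max\alpha-1.\]
\end{theorem}
\begin{proof}
In Theorem~\ref{convex}, the choices $\varphi(t)=t$ and $\varphi(t)=-t$ give
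$\E[Z]/C(\bv)=\E[\alpha]=1$. The choice $\varphi(t)=(t-1)^2$ then gives
$\CV^2(Z)\leq\Var(\alpha)$. Finally, $\alpha\geq0$ implies
$\E[\alpha^2]\leq(\max\alpha)\E[\alpha]=\max\alpha$.
\end{proof}

Her level-by-level bound (Corollary 6.1) and her zero-variance distribution
(Theorem 3.2) are immediate consequences.

\begin{corollary}
We have $\CV^2(Z)\leq\prod_{k=1}^n(\max a_k)-1$. If
$P(\cdot\mid\bx)=P_C(\cdot\mid\bx)$ whenever $C(S(\bx))>0$, then $Z=C(\bv)$ on
every run.
\end{corollary}
\begin{proof}
The first claim follows from $\alpha\leq\prod_k\max a_k$. In the second, every
$a_k$ equals 1, so the variance is zero.
\end{proof}

The factors that we set equal to 1 by convention do not enlarge $\max a_k$,
since a variable with mean 1 already has maximum at least 1.

\section{Recursive Formulas for the Variance}

The proof of the main result is complete, and it did not use the recursive
formulas of \citet{jensen}. For completeness we recover them here, by the same
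conditioning step that she uses.

Consider SEI with $S(\bv)\neq\emptyset$, and let $Z_\bw$ denote the estimate
for $T_\bw$. Given $\bx_1=\bw$, the variable $Z_\bv-c(\bv)$ is distributed as
$Z_\bw\,r(S(\bv))/r(\bw)$. Its unconditional mean is $C(S(\bv))$, by
Theorem~\ref{main} and \eqref{split}. Computing its second moment with
Lemma~\ref{select}, we obtain her Theorem 5.1:
\[\Var(Z_\bv)=\sum_{\bw\in H(\bv)}\frac{r(S(\bv))}{N(\bv)\,r(\bw)}
\big(\Var(Z_\bw)+C(\bw)^2\big)-C(S(\bv))^2.\]
When $C(\bv)>0$, division by $C(\bv)^2$ gives her Corollary 5.1. When
$C(S(\bv))>0$, we may instead divide by $C(S(\bv))^2\leq C(\bv)^2$, which gives
her Theorem 6.1:
\[\CV^2(Z_\bv)+1\leq\sum_{\substack{\bw\in H(\bv)\\C(\bw)>0}}
\frac{r(S(\bv))}{N(\bv)\,r(\bw)}
\left(\frac{C(\bw)}{C(S(\bv))}\right)^2\big(\CV^2(Z_\bw)+1\big).\]

\section{Application: Counting Linear Extensions}

The linear extensions of a poset with $n$ elements correspond to the ways of
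removing maximal elements one at a time. These choices form a tree whose leaves
all lie on level $n$. With cost 1 on the leaves and 0 elsewhere, the total cost
is the number of linear extensions. For such trees, Lemma~\ref{average} shows
that the bound by $\Var(\alpha)$ is attained, whatever the budget and the
importance function.

\begin{corollary}
Suppose that $C(\bv)>0$ and that $c$ vanishes outside level $n$ of $T_\bv$.
Then $Z=C(\bv)\alpha$ on every run, and so $\CV^2(Z)=\Var(\alpha)$.
\end{corollary}
\begin{proof}
Here every $p_k$ is 0 or 1. If $j$ is the first index with $p_j=1$, then
$\lambda_j=1$, so $Z=C(\bv)\alpha_j$. Moreover $C(S(\bx_j))=0$, so $a_k=1$ for
all $k>j$ and $\alpha_j=\alpha$.
\end{proof}

For linear extensions with $B=1$, this variance formula is equivalent to
Theorem 4.1 of \citet{beichl}.

\section{Conclusions and Future Work}

We derived the unbiasedness of SEI and its variance bounds from a single
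representation of the estimate as a weighted average. The argument works for
general selection probabilities, and it bounds higher moments and exponential
moments along with the variance.

The bounds still involve $\alpha$, which depends on the unknown costs.
Controlling $\alpha$ for a practical importance function is a separate problem.
Theorem~\ref{convex} may be useful there, because it transfers a bound on any
convex moment of $\alpha$ to the estimate, even when $\Var(\alpha)$ is too
large to be informative.

\end{document}
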